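# Multi-rater delta when its model is false: sharp lower bounds for three or more positively dependent raters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *multi-rater delta* coefficient Δ estimates the proportion *A* of subjects that all *R* raters recognize, on the assumption that every other subject is classified by pure guessing. This article asks how far Δ can fall below *A* when the other subjects are partly informative. Guessing is replaced by a nonparametric condition: for each of the *K* categories, the indicators of the responses are multivariate totally positive. For populations in which the fitting equations have a positive solution, it is proved that: *i)* with *R*=2 and *K*≥3, Δ is unbounded below; *ii)* with *R*≥3, Δ>*A*−*D*/(*R*−2), where *D* is the proportion of non-unanimous subjects, and the factor 1/(*R*−2) is optimal; and *iii)* if these *R*≥3 raters are also exchangeable, the exact minimum of Δ is $A-(1-A)c_{R,K}$, where $c_{R,2}=0$, $c_{3,3}=139/2048$, and for *K*≥3 the constant is positive but tends to zero faster than exponentially in *R*. The main tool is an orthant inequality for binary tables in which one extreme cell is arbitrary.

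**Keywords:** *Delta* agreement; misspecification; nominal agreement; quasi-independence; total positivity.

## 1. Introduction

A coefficient of agreement among *R* raters must discount the agreements produced by chance, and to do so it needs a model of chance. In the *delta* model of Martín Andrés & Femia Marzo (2004), extended to many raters by Martín Andrés & Álvarez Hernández (2022), a subject is either recognized by everyone or classified by independent guesses that do not depend on the subject. The coefficient Δ is the proportion of subjects of the first kind. In practice, however, a doubtful subject is usually doubtful between particular categories, and these vary from one subject to another. Since Δ is calculated in any case, one needs to know what it then measures.

Take first two raters. The supplement of Martín Andrés & Álvarez Hernández (2022) discusses a table with 89 agreements in 96 subjects for which the estimate of Δ is −∞, and recommends adding .5 to the frequencies. The first aim of this article is to show that the difficulty persists in populations with no empty cells.

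Take now *R*≥3 raters. The estimate can still be −∞, so it might be expected that nothing changes. The second and main aim is to prove that, under a standard condition of positive dependence, the population value has a sharp finite lower bound. The third aim is to find the exact minimum when the raters are also exchangeable.

The *delta* model belongs to the family of quasi-independence and mixture models of agreement (Tanner & Young 1985, Aickin 1990, Schuster 2002), whose geometry for three raters was studied by Bocci & Rapallo (2018). The behaviour of Δ has been examined numerically in 2×2 tables (Ato *et al.* 2011, Shankar & Bangdiwala 2014). For *kappa* coefficients, Warrens (2010) proved inequalities, and Moss (2023) gave conditions under which they equal the knowledge parameter of a guessing model, together with a numerical sensitivity analysis. To our knowledge, no bound on the misspecification error of Δ has been given.

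The closest mathematical idea comes from capture–recapture, where heterogeneity makes the independence estimator of Darroch (1958) underestimate the missing cell (Chao 1987, Hwang & Huggins 2005). That argument does not settle the present problem. The *delta* fit discards *all K* unanimous cells, and this can destroy positive dependence. Appendix B supplies the inequality that is needed. A different correlation inequality on an incomplete cube, for the uniform measure on a monotone set, is due to Fei & Ferreira Pinto (2025).

Section 2 defines the coefficient outside its model. Sections 3 and 4 give the results for two raters and for many raters. Section 5 contains examples and Section 6 the conclusions. The proofs are in the appendices.

## 2. The coefficient outside the *delta* model

### *2.1. Population value of the coefficient*

Let *P* be the law of the responses $(Y_1,\dots,Y_R)\in\{1,\dots,K\}^R$, with *R*, *K*≥2. The unidentified case *R*=*K*=2 is excluded. Write

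$$p_i=P(Y_1=\dots=Y_R=i),\qquad d_{ir}=P(Y_r=i)-p_i,\qquad D=1-\sum_ip_i=\sum_id_{ir}.$$

The likelihood equations of Martín Andrés & Álvarez Hernández (2022), written for *P*, ask for a number *B*>0 and *R* probability vectors $(\pi_{1r},\dots,\pi_{Kr})$ such that

$$d_{ir}=B\Big(\pi_{ir}-\prod_{s=1}^R\pi_{is}\Big)\quad(\forall i,r). \tag{1}$$

We call *P* **regular** if (1) has a solution with every $\pi_{ir}>0$. Such a solution is unique (Appendix A), and all the $d_{ir}$ are then positive. Equations (1) fit a log-linear model to the non-unanimous cells. Hence every *P* with positive cells is regular, and its solution is the limit of the sample estimates (Haberman 1974).

The measures of agreement are

$$\Delta=1-B,\qquad \alpha_i=p_i-\lambda_i,\qquad\text{where }\lambda_i=B\prod_r\pi_{ir}.$$

From (1),

$$B=D+\sum_i\lambda_i,\qquad \Delta=\sum_i\alpha_i,\qquad B^{R-1}\lambda_i=\prod_r(\lambda_i+d_{ir}). \tag{2}$$

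We call category *i* **dominant** if

$$\sum_{r=1}^R\prod_{s\ne r}\pi_{is}>1. \tag{3}$$

### *2.2. A wider response model*

A non-negative measure μ on a binary cube is *multivariate totally positive of order two* (MTP₂) if $\mu(x)\mu(x')\le\mu(x\wedge x')\mu(x\vee x')$ for all $x,x'$. Two known facts will be used. Marginals of an MTP₂ measure are MTP₂ (Karlin & Rinott 1980). Under an MTP₂ probability, decreasing events are non-negatively correlated (the FKG inequality, Fortuin *et al.* 1971). Our condition on a law of responses is:

**(M)** For each category *i*, the law of $(1\{Y_1\ne i\},\dots,1\{Y_R\ne i\})$ is MTP₂.

Suppose, for instance, that given the subject the raters respond independently with probabilities $\theta_{ir}$. Suppose also that, for each *i*, all the $\theta_{ir}$ are non-decreasing functions of one real score of the subject. In other words, the raters do not conflict about which of two subjects looks more like category *i*, although their skills and biases are arbitrary. We call these **ordered raters**. They satisfy (M) (Holland & Rosenbaum 1986). Particular cases are:

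- the *delta* model with all $\alpha_i\ge0$;
- the models $\theta_{ir}=s_r1\{Z=i\}+(1-s_r)g_{ir}$, where *Z* is the true category, $s_r\in[0,1]$ is a skill and $g_{\cdot r}$ is a guessing distribution;
- **interchangeable raters**, for whom $\theta_{ir}=\theta_i$ and the vector θ has any distribution over subjects.

The model considered from now on is

$$P=\sum_{i=1}^Ka_i\,\delta_{(i,\dots,i)}+(1-A)P_0,\qquad a_i\ge0,\quad A=\sum_ia_i<1,\quad P_0\text{ satisfies (M)}, \tag{4}$$

where $\delta_{(i,\dots,i)}$ is a point mass. Thus *A* is the proportion of recognized subjects. If the responses are independent under $P_0$, this is the *delta* model and Δ=*A*.

Passing from $P_0$ to *P* multiplies every $d_{ir}$ by 1−*A*. It therefore leaves the $\pi_{ir}$ unchanged and multiplies *B*, *D* and the $\lambda_i$ by 1−*A*. Consequently

$$\Delta(P)=A+(1-A)\Delta(P_0),\qquad \alpha_i(P)=a_i+(1-A)\alpha_i(P_0). \tag{5}$$

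There is no useful bound on how far Δ may exceed *A*, since a *delta* model with Δ close to 1 can itself serve as $P_0$, with *A*=0. The question is how far Δ may fall below *A*, that is, by how much it can overcorrect for chance.

## 3. The case of two raters

**Result 1.** *Let R=2, K≥3, 0≤A<1 and η>0. There is a population (4), with interchangeable raters and all cells positive, for which D<η and Δ<−1/η. The delta model, with negative $\alpha_i$ allowed, fits this population exactly.*

In this population the raters hesitate between category 1 and one rival category, which depends on the subject (Appendix A). A larger sample does not correct the value, and the goodness-of-fit test has no departure to detect.

## 4. The case of many raters

### *4.1. General case of raters with different skills and biases*

**Result 2.** *Let R≥3 and K≥2, and let P be a regular population of the form (4).*

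*(a) For every category,*

$$\alpha_i>a_i-\frac{D-\min_rd_{ir}}{R-2}. \tag{6}$$

*(b) The overall coefficient satisfies*

$$\Delta>A-\frac{D}{R-2}. \tag{7}$$

*At most one category is dominant. If none is, then Δ≥A.*

*(c) For every R≥3, K≥2 and 0≤A<1 there is a sequence of populations (4), with ordered raters and all cells positive, along which D→1−A and Δ→A−(1−A)/(R−2).*

In particular, the infimum of Δ over regular populations satisfying (M) is exactly −1/(*R*−2), whatever the number of categories.

Result 2 gives the coefficient a meaning that does not require the *delta* model to fit. In every representation (4) of the population, the proportion of recognized subjects is less than Δ+*D*/(*R*−2). It is at most Δ itself unless a category is dominant, which can be checked from the fitted $\pi_{ir}$.

### *4.2. Special case of exchangeable raters*

The extreme populations of Result 2(c) contain one rater who behaves very differently from the rest. Suppose instead that *P* is invariant under permutations of the raters. Define

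$$F(u)=(1-u)-(1-u)^R,\qquad \varepsilon_R=1-R^{-1/(R-1)},\qquad\gamma=(K-1)^{1-R}.$$

The function *F* increases on $[0,\varepsilon_R]$ and decreases afterwards. For 0<ε<1, let $u(\varepsilon)\in(0,\varepsilon]$ be the unique solution of

$$\frac{u-\gamma u^R}{F(u)}=\frac{\varepsilon-\varepsilon^R}{F(\varepsilon)}, \tag{8}$$

and put

$$c_{R,K}=\max_{0<\varepsilon\le\varepsilon_R}\frac{F(\varepsilon)}{F(u(\varepsilon))}-1. \tag{9}$$

**Result 3.** *Let R≥3 and K≥2, and let P be a regular exchangeable population of the form (4). Then*

$$\Delta\ge A-(1-A)\,c_{R,K}, \tag{10}$$

*and for every A equality is attained with interchangeable raters. Moreover $c_{R,2}=0$, $c_{3,3}=139/2048$, and $c_{R,K}$ increases strictly with K. Uniformly in K≥3,*

$$c_{R,K}\sim e^{-1}\varepsilon_R^{\,R+1}\quad(R\to\infty),\qquad\text{where }\varepsilon_R\sim\frac{\log R}{R}. \tag{11}$$

Thus, with three or more categories, no number of interchangeable raters guarantees Δ≥*A*. The possible deficit nevertheless soon becomes negligible. Numerical evaluation of (9) shows that, for all *K*, it is at most about .088 with three raters and .011 with four (Table 1).

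## 5. Examples

Consider 128 doubtful subjects with *R*=*K*=3. Cell (1,1,1) has frequency 54. For *j*=2, 3, each arrangement of (1,1,*j*) has frequency 9, each arrangement of (1,*j*,*j*) has frequency 3, and (*j*,*j*,*j*) has frequency 1. These are the exact frequencies of interchangeable raters when θ is (3/4, 1/4, 0) or (3/4, 0, 1/4) with equal probability. Equations (1) are solved by $\pi_{\cdot r}$=(7/9, 1/9, 1/9) and *B*=2187/2048, so this table attains (10).

Now add 192 recognized subjects in each of categories 2 and 3, so that *A*=.75. Any two of the raters have raw agreement .906 and Cohen's *kappa* .852. Their *delta* is −∞ under the boundary convention of Martín Andrés & Álvarez Hernández (2022). The three raters together give Δ=.733.

The second example is the table of Dillon & Mulani (1984), with 164 subjects and *R*=*K*=3. Martín Andrés & Álvarez Hernández (2022) obtain $\hat\Delta$=.5496 and report a significant lack of fit, although with small expected frequencies. Collapsing the table on each category gives three positive 2×2×2 tables. All 18 of their conditional odds ratios exceed 1, the smallest being 2.5, so the observed table satisfies (M). The sums in (3) are .26, .72 and .10, so no category is dominant. By Result 2(b), .5496 can be read as an estimated upper bound on the proportion of recognized subjects, even if the *delta* model is rejected.

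## 6. Conclusions

The extension of *delta* to many raters has a property that the original coefficient lacks. In regular populations of the form (4), two raters can overcorrect for chance without limit when *K*≥3. With *R*≥3 raters the overcorrection is less than *D*/(*R*−2), and with exchangeable raters it is also at most $(1-A)c_{R,K}$. This is a reason to employ a third rater when Δ is to be reported.

The bounds concern population values. A sample need not satisfy (M), so its estimate can still violate them. Two questions remain open: confidence limits valid uniformly over (4), and the exact infimum of Δ when both *A* and *D* are prescribed.

## APPENDICES

By (5), it suffices to prove each result for *A*=0. This is assumed throughout, so *P* itself satisfies (M). To *perturb* a model of ordered raters means to replace each $\theta_{ir}$ by $(1-\delta)\theta_{ir}+\delta/K$, with 0<δ<1. This makes all cells positive and keeps the raters ordered. Interchangeable raters remain interchangeable.

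### A. Uniqueness of the fit and the case of two raters

*Uniqueness.* Given two positive solutions of (1), let $q(y)=B\prod_r\pi_{y_rr}$ and $q'(y)$ be their tables on the non-unanimous cells. These tables have the same one-way margins, and $\log q-\log q'$ is a sum of functions of single coordinates. Hence $\sum(q-q')(\log q-\log q')=0$, which forces $q=q'$. When *R*>2 or *K*>2, each ratio $\pi_{ir}/\pi_{jr}$ is the ratio of two non-unanimous cells that differ only in coordinate *r*. So *q* determines the $\pi_{ir}$, and then *B*.

*Proof of Result 1.* Let *J* be uniform on {2,…,*K*}, and take interchangeable raters with

$$\theta_1=1-\varepsilon,\qquad\theta_J=\varepsilon,\qquad\theta_i=0\text{ otherwise}. \tag{A1}$$

Perturb this model. By symmetry, the off-diagonal cells that involve category 1 have a common probability *s*, and the other off-diagonal cells have a common probability *t*>0. Every off-diagonal cell therefore equals $v_iv_j$, where $v_1=s/\sqrt t$ and $v_j=\sqrt t$ for *j*≥2. The fit is exact, with $B=(\sum_iv_i)^2\ge s^2/t$.

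As δ→0 we have $s\to\varepsilon(1-\varepsilon)/(K-1)$, *t*→0 and *D*→2ε(1−ε). Choosing first ε and then δ small proves the result. ∎

### B. An orthant inequality with an arbitrary top cell

Let μ be a finite non-negative measure on $\{0,1\}^R$ with total mass *M*. Put

$$n_r=\mu(x_r=1),\qquad n=\mu(x\ne\mathbf 0),\qquad\nu=\max_rn_r.$$

For *t*>ν define $H(t)=t\{1-\prod_r(1-n_r/t)\}$. If *S* is a sum of independent Bernoulli variables with means $n_r/t$, then

$$H(t)=t\Pr(S\ge1),\qquad H'(t)=\Pr(S\ge2)\ge0. \tag{B1}$$

**Lemma 1.** *Let R≥3, and suppose that the restriction of μ to each face $\{x_r=0\}$ is MTP₂. Then, for every positive N≥M+ν/(R−2),*

$$\prod_{r=1}^R(N-n_r)\le N^{R-1}(N-n),\qquad\text{that is,}\qquad n\le H(N). \tag{B2}$$

The hypothesis places no restriction on the top cell $\mu(\mathbf 1)$.

*Proof.* The case ν=0 is trivial. We use induction on *R*.

**The case *R*=3.** Subtract μ(**1**) both from the top cell and from *N*. This preserves the hypotheses and the differences $N-n_r$ and $N-n$, and it does not increase $N^2$. So we may assume μ(**1**)=0.

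Let $v_r$ be the mass of the cell whose only 1 is in position *r*, and $w_r$ the mass of the cell whose only 0 is in position *r*. Let $v=\sum v_r$ and $w=\sum w_r$. Then $n_r=v_r+w-w_r$ and $\sum n_r=n+w$. Expanding,

$$\sum_{r<s}n_rn_s=\sum_{r<s}v_rv_s+vw+w^2+\sum_rv_rw_r+\sum_{r<s}w_rw_s.$$

The three faces give $\sum_{r<s}v_rv_s\le\mu(\mathbf 0)w$, an inequality of the kind used by Chao (1987). So the first three terms add up to at most *Mw*. The last two add up to at most $\sum_rw_rn_r\le\nu w$. Hence $\sum_{r<s}n_rn_s\le Nw$, and

$$\prod_r(N-n_r)\le N^3-N^2(n+w)+N^2w=N^2(N-n).$$

**The case *R*≥4.** Put *k*=*R*−2≥2 and *z*=ν/*k*, and number the coordinates so that $n_R=\nu$. By (B1) we may take *N*=*M*+*z*.

Let $W=\mu(x_1=\dots=x_{R-1}=1)$. Let $\tilde\mu$ be the marginal of μ on the first *R*−1 coordinates, with its top cell set to zero. It has total mass *L*=*M*−*W* and margins $\tilde n_r=n_r-W\le\nu$. Each of its faces $\{x_r=0\}$ is a marginal of the corresponding face of μ, and so is MTP₂. Write $V=\tilde\mu(x\ne\mathbf 0)$, and let $\tilde H$ be the function *H* of $\tilde\mu$.

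With *T*=*L*+*z* and $\psi(t)=(t-\nu)/t^{k+1}$, inequality (B2) reads

$$\psi(N)\prod_{r<R}(T-\tilde n_r)\le z+\mu(\mathbf 0). \tag{B3}$$

The function ψ increases up to *t*=ν+*z* and decreases afterwards. If *L*≤ν, the left side of (B3) is at most $\psi(\nu+z)(\nu+z)^{k+1}=z$, as required.

Assume therefore that *L*>ν. Then ν+*z*<*T*≤*N*, so ψ(*N*)≤ψ(*T*). The left side of (B3) is thus at most

$$(T-\nu)\prod_{r<R}\Big(1-\frac{\tilde n_r}{T}\Big)=T-\nu-\tilde H(T)\Big(1-\frac\nu T\Big). \tag{B4}$$

To bound the right side, take $x\in\{0,1\}^{R-1}$ with $x\ne\mathbf 1$. The points (*x*,0) and (**0**,1) lie in a common face $\{x_r=0\}$, so $\mu(x,0)\mu(\mathbf 0,1)\le\mu(\mathbf 0,0)\mu(x,1)$. Adding $\mu(x,1)\mu(\mathbf 0,1)$ to both sides gives

$$\tilde\mu(x)\,\mu(\mathbf 0,1)\le\tilde\mu(\mathbf 0)\,\mu(x,1).$$

Since $\tilde\mu(\mathbf 0)=L-V$, summing over $x\neq\mathbf 1$ yields $L\mu(\mathbf 0,1)\le(L-V)\nu$. The right side of (B3) equals $z+L-V-\mu(\mathbf 0,1)$, and so it is at least

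$$z+(L-V)\Big(1-\frac\nu L\Big)=T-\nu-V\Big(1-\frac\nu L\Big). \tag{B5}$$

By (B4) and (B5), it remains to show that

$$V(1-\nu/L)\le\tilde H(T)(1-\nu/T). \tag{B6}$$

We may assume *V*>0. The induction hypothesis gives $V\le\tilde H(T')$, where $T'=L+\nu/(k-1)=T+z/(k-1)$.

For *t*≥*T*, the variable *S* attached to $\tilde H(t)$ is a sum of *k*+1 Bernoulli variables whose odds are at most ω=ν/(*t*−ν). Consequently

$$(j+1)\Pr(S=j+1)\le(k+1-j)\,\omega\Pr(S=j).$$

Dividing by *j*+1 and summing over 1≤*j*≤*k* gives $\Pr(S\ge2)\le(k\omega/2)\Pr(S\ge1)$. Let $\varphi(t)=\log(1-\nu/t)$, whose derivative $\nu/\{t(t-\nu)\}$ is positive and decreasing. By (B1), $(\log\tilde H)'\le(k/2)\varphi'$. Since *k*≥2,

$$\log\frac{V}{\tilde H(T)}\le\log\frac{\tilde H(T')}{\tilde H(T)}\le\frac{k}{2(k-1)}\,z\varphi'(T)\le z\varphi'(T)\le\varphi(T)-\varphi(L).$$

This is (B6). ∎

### C. Proof of Result 2

*Part (a).* Fix *i*. Let μ be the law of $(1\{Y_r\ne i\})_r$, with the mass $\sum_{j\ne i}p_j$ removed from its top cell. By (M), Lemma 1 applies, with $M=D+p_i$, $n=D$ and $n_r=D-d_{ir}$.

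Take $N=D+\lambda_i$. By (2), *N*<*B* and

$$\prod_r(N-n_r)=\prod_r(\lambda_i+d_{ir})=B^{R-1}\lambda_i>N^{R-1}(N-n).$$

Thus (B2) fails, and so *N*<*M*+ν/(*R*−2). This is (6).

*Part (b).* Let $\bar\pi_i=\sum_r\pi_{ir}/R$. By Maclaurin's inequality, the sum in (3) is at most $R\bar\pi_i^{R-1}$. A dominant category therefore has $\bar\pi_i>R^{-1/(R-1)}\ge1/2$, and there is at most one.

Next we show that

$$B>1\ \text{ and }\ \alpha_i<0\quad\Longrightarrow\quad i\text{ is dominant}. \tag{C1}$$

The function $h(\lambda)=\lambda^{-1}\prod_r(\lambda+d_{ir})$ is convex for λ>0. The FKG inequality gives $p_i\ge\prod_r(p_i+d_{ir})>0$. Hence $h(p_i)\le1<B^{R-1}=h(\lambda_i)$. As $\lambda_i>p_i$, convexity forces $h'(\lambda_i)>0$, that is, $\sum_r\lambda_i/(\lambda_i+d_{ir})>1$. This is (3), because $\lambda_i+d_{ir}=B\pi_{ir}$.

If Δ<0, then *B*>1 and some $\alpha_t$ is negative. By (C1), *t* is dominant and every other $\alpha_i$ is non-negative. Thus $\Delta\ge\alpha_t>-D/(R-2)$. This proves (7), and it shows that Δ≥0 when no category is dominant.

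*Part (c).* First let *K*=2. The true category is 2 with probability ε. Raters 1,…,*R*−1 always report it. Rater *R* ignores the subject and answers 1 with probability ε. These raters are ordered, and

$$d_{2r}=\varepsilon^2\ \ (r<R),\qquad d_{1R}=\varepsilon^2,\qquad d_{2R}=(1-\varepsilon)^2.$$

These values determine the remaining $d_{ir}$. With $x_r=1\{Y_r=2\}$, seek a fitted table $\lambda\,o^{x_1+\dots+x_{R-1}}s^{x_R}$. Its corresponding margins over the non-unanimous cells are

$$\lambda\{o(1+o)^{R-2}(1+s)-o^{R-1}s\},\qquad\lambda\{(1+o)^{R-1}-1\},\qquad\lambda s\{(1+o)^{R-1}-o^{R-1}\}.$$

For 0<*o*<1, the first two coincide when

$$s=\frac{(1+o)^{R-2}-1}{o\{(1+o)^{R-2}-o^{R-2}\}}.$$

Choose λ so that the square roots of the second and third margins add up to 1, and let ε be the square root of the second. We obtain a regular population with $B=\lambda(1+o)^{R-1}(1+s)$. As *o*→0 we have *s*→*R*−2, ε→0 and λ*s*→1. Hence *D*→1 and *B*→(*R*−1)/(*R*−2).

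Now fix one of these populations, regard it as having *K* categories, and perturb it. By part (b), the perturbed populations have *D*≤*B*≤2. Any limit point of their solutions as δ→0 therefore solves (1) for the original population, with *B*>0.

For an unused category, (1) gives $\pi_{ir}=\prod_s\pi_{is}$ for all *r*. These numbers are then all 0 or all 1, and the latter would give *D*=0. For the two used categories, $d_{ir}>0$ forces $\pi_{ir}>0$. By Appendix A, the limit point is the solution found above. So *B* converges as δ→0, and a diagonal sequence proves (c). ∎

### D. Proof of Result 3

*The constant is well defined.* Put $f(u)=u-u^R$, $g(u)=F(u)/u=\sum_{j=1}^{R-1}(1-u)^j$ and $\rho_\gamma(u)=(u-\gamma u^R)/F(u)$. Then

$$\rho_1(u)=\frac{1+u+\dots+u^{R-2}}{1+(1-u)+\dots+(1-u)^{R-2}}$$

increases strictly from 1/(*R*−1) to *R*−1. The function $\rho_\gamma=\gamma\rho_1+(1-\gamma)/g$ also increases strictly from 1/(*R*−1), and $\rho_\gamma\ge\rho_1$. So (8) has a unique solution *u*=*u*(ε)≤ε, which is continuous in ε. Equation (8) can be written as

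$$\frac{g(u)}{g(\varepsilon)}=\frac{1-\gamma u^{R-1}}{1-\varepsilon^{R-1}}. \tag{D1}$$

The left side is at least (1−*u*)/(1−ε), which gives $\varepsilon-u\le\varepsilon^{R-1}$. Hence, for $\varepsilon\le\varepsilon_R$,

$$0\le G(\varepsilon):=\frac{F(\varepsilon)}{F(u)}-1\le\frac\varepsilon u-1\le\frac{\varepsilon^{R-2}}{1-\varepsilon^{R-2}}. \tag{D2}$$

In particular *G*(0+)=0, and the maximum in (9) exists.

**Lemma 2.** *Let X be an exchangeable MTP₂ binary vector of length R≥3. Put $d=\Pr(X_1=0,X\ne\mathbf 0)$ and $d^*=\Pr(X_1=1,X\ne\mathbf 1)$, and suppose d>0. Then $d=bF(\varepsilon)$ and $d^*=bf(\varepsilon)$ for some 0<ε<1 and 0<b≤1.*

*Proof.* Let $q_j$ be the probability of any one cell with *j* ones. Then $q_j^2\le q_{j-1}q_{j+1}$. Since *d*>0, some $q_j$ with 0<*j*<*R* is positive, and hence all are. We have

$$d^*=\sum_{j=1}^{R-1}\binom Rj\frac jR\,q_j,\qquad d=\sum_{j=1}^{R-1}\binom Rj\frac{R-j}R\,q_j.$$

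So $1/(R-1)<d^*/d<R-1$. Define ε by $\rho_1(\varepsilon)=d^*/d$, and put *b*=*d*/*F*(ε). It remains to prove *b*≤1.

Let $q'_j=b\varepsilon^j(1-\varepsilon)^{R-j}$ and $t_j=q_j/q'_j$. The sequence $t_j$ is log-convex, hence convex. Since *q* and *q*′ give the same values of $d$ and $d^*$, every affine function ℓ satisfies

$$\sum_{j=1}^{R-1}\binom Rjq'_j\,(t_j-1)\,\ell(j)=0.$$

Suppose $t_0<1$. By convexity, the set $\{j:t_j<1\}$ is an interval $\{0,\dots,j_0\}$. Taking $\ell(j)=j-j_0-\frac12$ makes every summand non-negative, so $t_1=\dots=t_{R-1}=1$. Convexity then gives $t_0\ge2t_1-t_2=1$, a contradiction. Thus $q_0\ge q'_0$, and symmetrically $q_R\ge q'_R$. The other cells have the same total under *q* and *q*′, so *b*≤1. ∎

*The bound.* By uniqueness, $\pi_{ir}=\pi_i$ does not depend on *r*. We must show that $B\le1+c_{R,K}$, so assume *B*>1. By (C1), some category, say 1, is dominant. This means that $v=1-\pi_1<\varepsilon_R$.

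Apply Lemma 2 to $X_r=1\{Y_r\ne1\}$. From (1) and the concavity of *f*,

$$bF(\varepsilon)=d_{11}=BF(v),\qquad bf(\varepsilon)\le\sum_{i\ge2}d_{i1}=B\sum_{i\ge2}f(\pi_i)\le B(v-\gamma v^R).$$

Hence $\rho_\gamma(v)\ge\rho_1(\varepsilon)$. With $\varepsilon'=\min(\varepsilon,\varepsilon_R)$, it follows that $u(\varepsilon')\le v<\varepsilon_R$. Therefore

$$B=\frac{bF(\varepsilon)}{F(v)}\le\frac{F(\varepsilon')}{F(u(\varepsilon'))}\le1+c_{R,K}.$$

*Equality.* With *R* raters, population (A1) has $d_{1r}=F(\varepsilon)$ and $d_{ir}=f(\varepsilon)/(K-1)$ for *i*≥2. With *u*=*u*(ε), equations (1) are solved by $\pi_1=1-u$, $\pi_i=u/(K-1)$ and $B=F(\varepsilon)/F(u)$. The maximizing ε in (9) gives equality in (10).

*Particular values.* If *K*=2, then γ=1 and *u*(ε)=ε, so $c_{R,2}=0$. As *K* increases, γ and *u*(ε) decrease strictly, so $c_{R,K}$ increases strictly. If *R*=*K*=3, then (8) gives *u*=2ε/(2+ε), and

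$$\frac{F(\varepsilon)}{F(u)}=\frac{(1-\varepsilon)(2+\varepsilon)^3}{8}.$$

The maximum is 2187/2048, at $\varepsilon=1/4<\varepsilon_3$.

*Asymptotic value.* Let *K*≥3, so that $\gamma\le2^{1-R}$. All the estimates below are uniform in *K*. Since $\varepsilon_R\sim(\log R)/R$, (D2) gives $G(\varepsilon)=o(\varepsilon_R^{R+1})$ uniformly for $\varepsilon\le\varepsilon_R/2$.

Let $\varepsilon_R/2\le\varepsilon\le\varepsilon_R$, and recall that $F'(\xi)=R(1-\xi)^{R-1}-1$. Uniformly for $\xi\in[u,\varepsilon]$ we have ξ/ε→1, *F*(ξ)→1 and ξ*F*′(ξ)→0. Hence $(\log g)'(\xi)=-\{1+o(1)\}/\varepsilon$. The logarithm of the right side of (D1) is $\{1+o(1)\}\varepsilon^{R-1}$. It follows that $\varepsilon-u=\{1+o(1)\}\varepsilon^R$. Since $|F''|\le R^2$,

$$G(\varepsilon)=\{1+o(1)\}\,\varepsilon^RF'(\varepsilon)+O(R^2\varepsilon_R^{2R}).$$

Write $\varepsilon=\varepsilon_R(1-s/R)$ and $\eta=\varepsilon_R/(1-\varepsilon_R)$. Then $F'(\varepsilon)=(1+\eta s/R)^{R-1}-1\le\eta se^{\eta s}$, and so

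$$\varepsilon^RF'(\varepsilon)\le\varepsilon_R^R\,\eta\,se^{-(1-\eta)s}\le\frac{\varepsilon_R^R\,\eta}{e(1-\eta)}\sim e^{-1}\varepsilon_R^{R+1}.$$

At *s*=1 the left side is itself asymptotic to $e^{-1}\varepsilon_R^{R+1}$. This proves (11). ∎

**Table 1**

**Optimal constants in the bounds on *A*−Δ for regular populations (4). The last two columns are rounded numerical evaluations of (9)**

| *R* | General raters: 1/(*R*−2), multiplies *D* | Exchangeable, *K*=3: $c_{R,3}$, multiplies 1−*A* | Exchangeable, any *K*: $\sup_Kc_{R,K}$, multiplies 1−*A* |
|---|---|---|---|
| 3 | 1 | .068 | .088 |
| 4 | 1/2 | .0095 | .011 |
| 5 | 1/3 | .0015 | .0016 |
| 6 | 1/4 | .00022 | .00023 |
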